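Claude

*Autonomous unpublished manuscript*

UDC 519.856

# Finite-population stochastic equilibria in transport networks with one destination: mixed volumes, sampling and hardness

**Abstract**

The logit dynamics of $M$ drivers has a Gibbs stationary law, whose large-population limit is the usual stochastic equilibrium. We show how to sample this law and approximate its partition function in time polynomial in $M$, the inverse accuracy, and the binary size of the network and its cost tables. We assume a common destination (or origin) and nonnegative nondecreasing link costs; hard capacities are allowed. Routes may intersect themselves, and the matrix of free-flow logit weights must have spectral radius at most one. In particular, the result covers every acyclic network at every noise level. The proof rests on a representation of the partition function as a mixed volume. If self-intersecting routes are forbidden, the problem is NP-hard at every fixed noise level, even for one origin, one destination and an arbitrarily small positive bound on the spectral radius.

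## 1. Introduction

In [1] the stochastic equilibria of the Beckmann and stable dynamics models are derived from a Markov logit dynamics and then computed by convex optimization. Two simplifications make this possible. The number of drivers is sent to infinity, so that the stationary law collapses to a point. Routes with self-intersections are admitted, on the grounds that their contribution is small. The limit discards all information on fluctuations, such as the probability that a link is full. This leaves a basic question: can the stationary law itself be computed? Running the dynamics is no answer, since under tight capacities it may be unable to move at all.

Without noise, a symmetric network game reduces to a minimum-cost flow problem [4]. For positive noise, Kleer [5] asked which congestion games allow efficient sampling of the Gibbs law, and obtained it for extension-parallel networks. Qiao and Sun [6] recently developed this law as a traffic model and studied its sampling without route enumeration. We know of no earlier polynomial guarantee for general networks and costs.

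We answer the question for drivers with a common destination or a common origin. The answer depends on the second simplification of [1].

* If self-intersections are admitted, the law can be sampled in polynomial time for arbitrary nonnegative nondecreasing costs and capacities, given by explicit tables. The condition needed is that the free-flow weight matrix has spectral radius at most one. This is the closure of the range where the classical sums over routes converge [7, 8]. It always holds in acyclic networks.
* If every route must be simple, sampling is NP-hard, however small the positive bound on that radius.

Already the acyclic case contains the approximation of the permanent [9]. That result has recently been extended to network reliability [10] and to common bases of two matroids [11]. The acyclic case of our theorem may also be reducible to [11]. We know of no such reduction for cyclic networks with general costs, and our proof does not use the theorems of [9–11].

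In Section 2 we define the stationary law, following [2, 3], and bring the network to a normal form.

In Section 3 we express the partition function as a mixed volume, using Bernstein's theorem [12]. The Alexandrov–Fenchel inequality then supplies the correlation inequalities we need.

In Section 4 we introduce a Markov chain with one phantom driver and bound its convergence time. Its multipliers play the role of the hole weights in [9]. The analysis corrects a signed measure along a binary decision tree and charges the corrections to a quadratic form with one positive eigenvalue. We recall this device from recent work on common bases of matroids and do not claim it as new. For a lone driver we use a chain of the type studied in [15, 16].

In Section 5 the drivers are inserted one by one. The multipliers are learned by annealing, as in [9, 17].

In Section 6 we prove the hardness results. In Section 7 everything is collected in one theorem.

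## 2. The stationary law of the logit dynamics

Let $\langle V,E\rangle$ be a directed graph with $n$ links. Parallel links are allowed, but no link joins a vertex to itself. The destination $d$ has no outgoing links and is reachable from every vertex. Driver $i=1,\dots,M$ starts at $o_i\ne d$. A *route* is any walk ending at $d$.

Each link has an integer capacity $c_e$ and a table of rational costs
$$0\le\tau_e(1)\le\dots\le\tau_e(c_e).$$
We put $\tau_e(j)=\infty$ for $j>c_e$. Tables of BPR functions give the Beckmann model, and constant tables give the stable dynamics model.

For a profile $p=(p_1,\dots,p_M)$ of routes let $f_e$ be the total number of traversals of $e$. Given a rational noise level $\gamma>0$, set
$$
\Phi(p)=\sum_{e\in E}\sum_{j=1}^{f_e}\tau_e(j),\qquad Z=\sum_p e^{-\Phi(p)/\gamma},\qquad \pi(p)=e^{-\Phi(p)/\gamma}/Z. \tag{1}
$$
We assume $Z>0$. In the logit dynamics a revising driver chooses a route with probability proportional to $e^{-G/\gamma}$, where $G$ is the increase in $\Phi$ when that route is added to the routes of the others. For a simple route, $G$ is its travel time, with the driver's own load counted. This standard version of the dynamics is reversible with respect to $\pi$ [2, 3].

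Put $w_e(j)=e^{-\tau_e(j)/\gamma}$. The *free weight* of a walk is the product of the numbers $w_e(1)$ along it. In Sections 3–5 we assume
$$
\rho(W)\le 1,\qquad W_{uv}=\sum_{e:\,u\to v}w_e(1), \tag{2}
$$
where $\rho$ is the spectral radius.

Three variants reduce to this setting.

* For a common origin, reverse the links and append a new terminal vertex by a link of zero cost.
* If drivers choose among destinations with prescribed arrival totals, join the destinations to $d$ by links with these totals as capacities.
* If there are no capacities, take $c_e=M$ in an acyclic network. In a cyclic network with $\rho=\rho(W)<1$, take $c_e=Mj$ with $j=\lceil(1-\rho)^{-1}\ln\frac{M|V|}{\varepsilon(1-\rho)}\rceil$.

To justify the last choice, let $r_v$ be the total free weight of first-return walks at $v$. For $\vartheta\rho<1$, the same quantity for the matrix $\vartheta W$ is less than one, because the sum of its powers is $(I-\vartheta W)^{-1}_{vv}$. Hence (2) gives $r_v\le\rho\le1$. Delete the part of a route between its first and last visits to $v$. This shows that a given driver returns to $v$ at least $j$ times with probability at most $\sum_{l\ge j}r_v^l$. So the truncation removes probability at most $\varepsilon$.

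**Normal form.** Replace each vertex other than $d$ by a chain of copies, one for each of its outgoing links. Incoming links enter the first copy. Each copy $v$ has two outgoing links:

* a *main* link $v\to v^1$, which is the original link, with weights $w_v(1)\ge\dots\ge w_v(c_v)$;
* an *auxiliary* link $v\to v^0$, with unlimited capacity and constant weight $\eta_v>0$.

The auxiliary link leads to the next copy at zero cost. From the last copy it leads to $d$ at a large cost $\Gamma$. There are now $n$ vertices besides $d$, and the auxiliary links form a tree directed towards $d$. The bound $r_v\le1$ persists, since closed walks at a copy project injectively to closed walks of the original network. Put
$$N=(n+1)\Big(\sum_v c_v+M+2\Big)\ge6.$$
A collection of at most $M+2$ walks that respects the capacities makes at most $N$ visits to vertices, and fewer than $N$ steps. Each step is a binary choice. So for given starting points there are at most $2^N$ such collections of routes.

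Take $\Gamma$ equal to the sum of all table entries plus $\gamma(N+\lceil\ln(1/\varepsilon)\rceil)$. Then the profiles that use a link of cost $\Gamma$ add at most $\varepsilon Z$ to the partition function. It therefore suffices to treat the normal form.

We write $A(\cdot)=e^{-\Phi(\cdot)/\gamma}$ for the weight of a collection of walks. Since costs are nondecreasing, adding a walk $q$ to a collection multiplies its weight by at most $A(q)$, and $A(q)$ is at most the free weight of $q$. Fixing some traversals amounts to deleting the first entries of the tables. We call the result a *residual network*. It again satisfies (2).

## 3. Passing to mixed volumes

We work with polynomials in variables $s_v$ ($v\ne d$) and $\theta$, modulo the relations $s_v^{c_v+1}=0$ and $\theta^2=0$. For $\iota\in\{0,1\}$ define a linear functional by
$$
\langle s^f\theta^l\rangle_\iota=\mathbf 1\{l=\iota\}\prod_v\prod_{j=1}^{f_v}w_v(j).
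$$
The monomial of a walk is the product of $s_v$ over its main steps and $\eta_v$ over its auxiliary steps. Let $G_{uv}$ be the sum of the monomials of all walks from $u$ to $v$. Fix numbers $\lambda_v\ge0$ and put
$$X_u=G_{ud}+\theta\sum_{v\neq d}\lambda_vG_{uv}.$$
Then $Z=\langle X_{o_1}\cdots X_{o_M}\rangle_0$. The functional $\langle\cdot\rangle_1$ counts collections in which exactly one driver stops early, with a factor $\lambda_v$ for stopping at $v$. Splitting off the first step gives
$$
X_d=1,\qquad X_v=P_v+Q_v+\lambda_v\theta,\qquad P_v=s_vX_{v^1},\qquad Q_v=\eta_vX_{v^0}. \tag{3}
$$
Call the elements $P_v$, $1$ and $\theta$ *generators*. By (3), each $X_v$ and $Q_v$ is a nonnegative combination of generators.

Let $\mathrm{MV}$ be the mixed volume of $D$ compact convex sets in $\mathbb R^D$, normalized by $\mathrm{MV}(K,\dots,K)=D!\operatorname{vol}K$. It is symmetric, continuous, monotone, and linear in each argument under Minkowski addition [13]. We use two classical facts.

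* *Bernstein's theorem* [12]. Generic polynomials with exponents in lattice polytopes $K_1,\dots,K_D\subset\mathbb R_+^D$ have $\mathrm{MV}(K_1,\dots,K_D)$ common zeros in $(\mathbb C\setminus\{0\})^D$. If all $K_i$ contain the origin, this is also the number of zeros in $\mathbb C^D$, since generic constant terms exclude zeros on a coordinate hyperplane.
* *The Alexandrov–Fenchel inequality*, in matrix form [13, 14]. For compact convex sets $L_1,\dots,L_r,C_3,\dots,C_D$, the matrix $\big(\mathrm{MV}(L_i,L_j,C_3,\dots,C_D)\big)_{i,j}$ has at most one positive eigenvalue.

Fix an integer $m\ge\iota$. Take a space with a block of $c_v$ coordinates for each $v\ne d$, a block of $m-\iota$ coordinates for $d$, and a block of $\iota$ coordinates for $\theta$. Let $\Delta_b$ be the convex hull of the origin and the unit vectors of block $b$. Define the bodies
$$
[P_v]=\Delta_v,\quad[1]=\Delta_d,\quad[\theta]=\Delta_\theta,\quad [X_v]=\Delta_v+\eta_v[X_{v^0}]+\lambda_v\Delta_\theta,
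$$
$$
K_{v,j}=\operatorname{conv}\big(\Delta_v\cup w_v(j)[X_{v^1}]\big),\qquad j=1,\dots,c_v .
$$
The body $[X_{v^1}]$ does not involve block $v$, because no original link joins a vertex to itself.

**Lemma 1.** *Under (2), any generators $Y_1,\dots,Y_m$ satisfy*
$$
\langle Y_1\cdots Y_m\rangle_\iota=\mathrm{MV}\big([Y_1],\dots,[Y_m],(K_{v,j})_{v,j}\big). \tag{4}
$$

*Proof.* By continuity we may assume that all weights and all $\lambda_v$ are rational and that $\rho(W)<1$. We use induction on $m+\sum c_v$.

Let $m=0$, so that the left side equals $1$. Put $T_{vu}=w_v(1)$ if the original link $u$ leaves the head of the original link $v$, and $T_{vu}=0$ otherwise. The matrices $T$ and $W$ are products of the same two rectangular matrices in opposite orders, so $\rho(T)<1$. The vector $y=(I-T)^{-1}\mathbf 1$ is positive and satisfies $Ty\le y$.

Write $|x_v|$ for the sum of the coordinates of $x$ in block $v$, and let $\Sigma=\{x\ge0:\sum_vy_v|x_v|\le1\}$. Then $K_{v,j}\subset y_v\Sigma$. The right side of (4) is therefore at most $\prod y_v^{c_v}\cdot\prod y_v^{-c_v}=1$. It is also at least $1$, because $K_{v,j}$ contains the $j$-th unit segment of block $v$.

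Let $m\ge1$ and $[Y_1]=\Delta_b$. If block $b$ is empty, both sides vanish. Otherwise stretch the coordinates outside block $b$ by an integer factor. Then dilate the bodies other than $[Y_1]$ and the $K_{b,j}$, so that all bodies become lattice polytopes. These operations multiply the mixed volumes compared below by the same factor.

Consider a generic polynomial system with these polytopes. Its first equation is affine in the variables of block $b$. Use it to eliminate one of them. Every body has the form $\{x\ge0:(|x_a|)_a\in\mathcal D\}$ with $\mathcal D$ down-closed. Hence the substitution maps the polynomials supported in a body onto those supported in the corresponding body with block $b$ one coordinate shorter.

If $Y_1=1$ or $Y_1=\theta$, we obtain a generic system for the parameters $(m-1,\iota)$ or $(m-1,0)$, respectively. The left side of (4) reduces in the same way.

If $Y_1=P_v$, observe that every lattice point of $K_{v,j}$ lies in $\Delta_v$ or in the stretched copy of $w_v(j)[X_{v^1}]$. After the substitution, the equations belonging to these bodies read
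$$\ell_j+F_j=0,\qquad j=1,\dots,c_v .$$
Here the $\ell_j$ are generic linear forms in the $c_v-1$ remaining variables of block $v$, and $F_j$ is generic with exponents in that stretched copy. Write $\ell_1=\sum_{j\ge2}\alpha_j\ell_j$ and replace the first of these equations by $F_1-\sum_{j\ge2}\alpha_jF_j=0$. Since $w_v(1)\ge w_v(j)$, the new polynomial has the same support as $F_1$. It is generic jointly with the remaining equations.

By Bernstein's theorem, the right side of (4) thus equals the mixed volume for the residual network with $w_v(1)$ deleted, with $[Y_1]$ replaced by $w_v(1)[X_{v^1}]$. Because $P_v=s_vX_{v^1}$, the left side obeys the same recursion. Expand $X_{v^1}$ into generators and apply the induction hypothesis. $\square$

Let $\omega$ be a product of a monomial in $s$, with positive coefficient, and some of the $X_u$. Lemma 1 in the residual network and the Alexandrov–Fenchel inequality give:

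**(H)** *On the span of the generators, each of the forms $(Y,Y')\mapsto\langle\omega YY'\rangle_\iota$, $\iota=0,1$, has at most one positive eigenvalue.*

Any symmetric form $B$ with at most one positive eigenvalue has the following property.

**(O)** *If $B(Y,Y)\ge0$ and $B(Y,\cdot)\not\equiv0$, then $B(h,h)\le0$ whenever $B(h,Y)=0$.*

Indeed, if $B(h,h)>0$, then $B$ is negative semidefinite on the $B$-orthogonal complement of $h$. This complement contains $Y$, which forces $Y$ into the kernel of $B$.

Now fix $0\le k<M$, and put $\omega=X_{o_1}\cdots X_{o_k}$ and $z_v=\langle\omega X_v\rangle_0$. All $z_v$ are positive because of the auxiliary links.

**Lemma 2.** *For every vertex $u$,*
$$
\langle\omega X_u\rangle_1\le 8N\,z_uz_d\sum_{v\ne d}\lambda_v/z_v. \tag{5}
$$

*Proof.* Both sides are linear in $\lambda$, so let $\lambda$ be the indicator of one vertex $v$. We first show that for $\tilde\omega\in\{\omega,\omega X_u\}$,
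$$
\langle\tilde\omega X_v\rangle_1\le2N\langle\tilde\omega\rangle_0. \tag{6}
$$
If the driver of the last factor is the one who stops at $v$, his walk is closed. Such walks contribute a factor at most $\sum_{l<N}r_v^l\le N$. If another driver stops at $v$, glue that driver's walk to the route of the last one. This gives a profile for $\tilde\omega$ of the same weight with one marked visit, and there are at most $N$ visits. This proves (6).

Take the $4\times4$ matrix of the form $\langle\omega YY'\rangle_1$ on the list $X_u,1,X_v,\theta$, and replace its diagonal by zeros. This subtracts a positive semidefinite matrix, so the resulting matrix $B$ has at most one positive eigenvalue. Its last row is $(z_u,z_d,z_v,0)$. By (O), $\sqrt{-B(h,h)}$ is a seminorm on the span of the differences of $\mathbf e_1/z_u$, $\mathbf e_2/z_d$ and $\mathbf e_3/z_v$. The triangle inequality and (6) give
$$
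\frac{B_{12}}{z_uz_d}\le\frac{2B_{13}}{z_uz_v}+\frac{2B_{23}}{z_dz_v}\le\frac{8N}{z_v}.\qquad\square
$$

## 4. The phantom driver method

Let $\pi_k$ be the law (1) for the first $k$ drivers. Add a *phantom* whose route $q$ may start at any vertex, including $d$. Given positive multipliers $m_v$, define a law on the states $\xi=(p_1,\dots,p_k,q)$ of positive weight by
$$
\mu(\xi)=m_{\mathrm{start}(q)}A(\xi)/C,\qquad C=\sum_vm_vz_v .
$$
A common factor in the multipliers is immaterial. For the analysis we normalize them by $\min_vm_vz_v=1$.

Let $\mu_v$ be $\mu$ conditioned on the phantom starting at $v$. Then $\mu_d=\pi_k$ and $\mu_{o_{k+1}}=\pi_{k+1}$.

**One step of the method for $k\ge1$.** With probability $1/2$ do nothing. Otherwise perform one of the following two moves, chosen with equal probabilities.

1. *Refresh.* Draw $q$, together with its starting vertex, from $\mu$ conditioned on $p_1,\dots,p_k$.
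2. *Exchange.* Choose $(i,r)$ uniformly in $\{1,\dots,N\}\times\{0,\dots,N-1\}$. If $i\le k$ and $p_i$ is at the starting vertex of $q$ after $r$ steps, exchange the rest of $p_i$ with $q$. Denote the resulting state by $\xi^{i,r}$.

**One step for $k=0$.** With probability $1/2$ do nothing. Otherwise choose one of the $2n$ links and one of the operations "prepend" or "remove from the front", uniformly. If the operation applies to $q$, accept it by the Metropolis rule for $\mu$.

An exchange is an involution that preserves all link flows and the phantom's starting vertex. So in both cases the transition operator $\mathsf T$ is reversible for $\mu$, with spectrum in $[0,1]$. Let
$$\mathcal E(g)=\tfrac12\sum_{\xi,\xi'}\mu(\xi)\mathsf T(\xi,\xi')\big(g(\xi)-g(\xi')\big)^2 .$$

**Lemma 3.** *For every function $g$ and every vertex $u$,*
$$
|\mu_u(g)-\mu_d(g)|\le12N^2\sqrt{C\,\mathcal E(g)}. \tag{7}
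$$

*Proof for $k=0$.* Here $z_d=1$. Let $q^-$ be $q$ without its first link. Let $J_q$ be the total weight of the routes from $u$ that have $q$ as a suffix. Summing over nonempty $q$, we have
$$\mu_u(g)-\mu_d(g)=z_u^{-1}\sum_qJ_q\big(g(q)-g(q^-)\big),\qquad \sum_qJ_q\le Nz_u .$$
If $q$ starts at $v\neq d$, Lemma 2 gives
$$J_q\le A(q)\langle G_{uv}\rangle_0\le 8Nz_uA(q)/z_v\le8Nz_uC\mu(q).$$
The final bound also holds for the empty route. Since $J_q\le J_{q^-}$, we obtain $J_q\le8Nz_uC\min\{\mu(q),\mu(q^-)\}$. Moreover,
$$\mathcal E(g)=\frac1{8n}\sum_q\min\{\mu(q),\mu(q^-)\}\big(g(q)-g(q^-)\big)^2.$$
By the Cauchy–Schwarz inequality, the square of the left side of (7) is at most $64nN^2C\mathcal E(g)$. This suffices.

*Proof for $k\ge1$.* Assume $u\ne d$ and set $\lambda_v=1/m_v$, so that $\lambda_v\le z_v$. The number $\lambda_d$ does not enter (3).

*Step 1: the tree.* Reveal the routes $p_1,\dots,p_k$ in order, one step at a time. The partial profiles of positive weight form a tree of depth less than $N$, whose leaves are complete profiles.

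Suppose that at an inner node $\nu$ driver $i$ stands at $v\ne d$. Let $\omega'_\nu$ be the monomial of the revealed steps times $X_{o_{i+1}}\cdots X_{o_k}$, and put $\omega_\nu=\omega'_\nu X_v$. At a leaf, $\omega_\nu$ is the monomial of the profile. The children $\nu1$ and $\nu0$, reached by the main and the auxiliary link, satisfy
$$\omega_{\nu1}=\omega_\nu'P_v,\qquad\omega_{\nu0}=\omega'_\nu Q_v .$$
If the main link is full, then $\omega'_\nu P_v=0$ and the child $\nu1$ is absent.

The *type* of a phantom route is $(v,1)$ or $(v,0)$ if it starts at $v$ by the main or the auxiliary link, and $d$ if it is empty. For a real function $h$ of the type put
$$\hat h=h(d)+\sum_v\big(h(v,1)P_v+h(v,0)Q_v\big).$$
Then $\langle\omega_\nu\hat h\rangle_0=\sum A(\xi)h(q)$, where the sum is over the states below $\nu$.

We assign to each node a function $h_\nu$ that is *balanced*, meaning $\langle\omega_\nu\hat h_\nu\rangle_0=0$. At the root it equals $1/z_u$ on the two types starting at $u$, it equals $-1/z_d$ on type $d$, and it vanishes elsewhere. At an inner node write
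$$B(Y,Y')=\langle\omega'_\nu YY'\rangle_0,\qquad P=P_v,\qquad Q=Q_v,\qquad b_\nu=B(P,Q).$$
If the main link is not full, then $b_\nu>0$, since all unfinished walks can be completed by auxiliary links. We then set
$$
\kappa_\nu=B(\hat h_\nu,P)/b_\nu,\qquad h_{\nu1}=h_\nu-\kappa_\nu\mathbf 1_{(v,0)},\qquad h_{\nu0}=h_\nu+\kappa_\nu\mathbf 1_{(v,1)}. \tag{8}
$$
Otherwise set $\kappa_\nu=0$ and $h_{\nu0}=h_\nu$. The children are balanced because $B(\hat h_\nu,P+Q)=0$.

*Step 2: the size of the corrections.* We claim that
$$
\sum_{\nu\ \mathrm{inner}}\lambda_{v(\nu)}\kappa_\nu^2b_\nu\le8N^2. \tag{9}
$$
Let $Y=P+Q$, so that $B(Y,Y)>0$. By (H) and (O), the form $-B$ is positive semidefinite on the $B$-orthogonal complement of $Y$. In particular $\varphi_\nu:=-B(\hat h_\nu,\hat h_\nu)\ge0$. If $b_\nu>0$, apply the Cauchy–Schwarz inequality to $\hat h_\nu$ and the projection of $P$ to this complement:
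$$
B(\hat h_\nu,P)^2\le\varphi_\nu\,\frac{b_\nu^2-B(P,P)B(Q,Q)}{B(Y,Y)}\le\frac{\varphi_\nu b_\nu}2 .
$$
Hence $\kappa_\nu^2b_\nu\le\varphi_\nu/2$ at every inner node.

Introduce the potential $\Psi_\nu=-\langle\omega_\nu\hat h_\nu^2\rangle_1$, with value zero at an absent child. By (3),
$$\Psi_\nu=-\langle\omega'_\nu(P+Q)\hat h_\nu^2\rangle_1+\lambda_v\varphi_\nu .$$
By (8), the terms linear in $\kappa_\nu$ cancel between the two children, so
$$\Psi_{\nu1}+\Psi_{\nu0}=-\langle\omega'_\nu(P+Q)\hat h_\nu^2\rangle_1-\kappa_\nu^2\langle\omega'_\nu PQ(P+Q)\rangle_1 .$$
Consequently
$$
\Psi_\nu\ge\Psi_{\nu1}+\Psi_{\nu0}+2\lambda_v\kappa_\nu^2b_\nu. \tag{10}
$$
At a leaf, apply (O) to the form $\langle\omega_\nu YY'\rangle_1$ and the vector $\theta$. This vector has zero square, pairs positively with $1$, and is orthogonal to $\hat h_\nu$ by balance. Thus $\Psi_\nu\ge0$.

At the root, $\hat h=(P_u+Q_u)/z_u-1/z_d$. Dropping the two squares and using (5),
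$$\Psi_{\rm root}\le\frac{2\langle\omega X_u\rangle_1}{z_uz_d}\le16N^2 .$$
Summing (10) over the tree proves (9).

*Step 3: comparison with the moves.* Put $S_\nu=\sum A(\xi)h_\nu(q)g(\xi)$, summed over the states below $\nu$. Then $S_{\rm root}=\mu_u(g)-\mu_d(g)$.

Let $\Omega_\nu$ be the set of states below $\nu1$ whose phantom has type $(v,0)$. Its total weight is $b_\nu$. The exchange at the position $(i,r)$ of $\nu$ maps it bijectively, preserving weights, onto the states below $\nu0$ whose phantom has type $(v,1)$. Therefore (8) telescopes to
$$
S_{\rm root}=\sum_{\nu\ \mathrm{inner}}\kappa_\nu\sum_{\xi\in\Omega_\nu}A(\xi)\big(g(\xi)-g(\xi^{i,r})\big)+\sum_{\nu\ \mathrm{leaf}}S_\nu. \tag{11}
$$
Let $\bar g$ be the conditional expectation of $g$ under $\mu$ given $p_1,\dots,p_k$. Then
$$
\mathcal E(g)=\frac14\sum_\xi\mu(\xi)\big(g(\xi)-\bar g(\xi)\big)^2+\frac1{8N^2}\sum_{\xi,i,r}\mu(\xi)\big(g(\xi)-g(\xi^{i,r})\big)^2 .
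$$
Each triple $(\xi,i,r)$ occurs at most once in (11). By (9) and the Cauchy–Schwarz inequality, the first sum in (11) has absolute value at most
$$\sqrt{8N^2}\,\sqrt{8N^2C\mathcal E(g)}=8N^2\sqrt{C\mathcal E(g)}.$$

In the second sum, balance allows us to replace $g$ by $g-\bar g$. The function at a leaf is a sum of at most $N$ terms: the root function and the corrections (8). Hence
$$
\sum_\xi\lambda_{\mathrm{start}(q)}A(\xi)\,h_{\mathrm{leaf}(\xi)}(q)^2\le N\Big(\frac{\lambda_u}{z_u}+\frac{\lambda_d}{z_d}+2\sum_\nu\lambda_{v(\nu)}\kappa_\nu^2b_\nu\Big)\le18N^3 .
$$
So the second sum has absolute value at most $\sqrt{18N^3\cdot4C\mathcal E(g)}\le4N^2\sqrt{C\mathcal E(g)}$. This proves (7). $\square$

The law $\mu$ is a mixture of the laws $\mu_u$, so (7) also bounds $|\mu(g)-\mu_d(g)|$. Take $g=\mathsf T^L\chi$, where $\chi$ is the indicator of an event. Then $\mathcal E(g)\le\max_{0\le x\le1}(1-x)x^{2L}\le1/L$. We conclude that
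$$
\|\mu_d\mathsf T^L-\mu\|_{\rm TV}\le12N^2\sqrt{C/L}. \tag{12}
$$
Estimate (12) concerns only the start from $\mu_d=\pi_k$. No other start will be needed.

## 5. Applying the method to the stationary law

Write $\zeta_{k,v}=z_v/z_d$ for the ratios belonging to the first $k$ drivers. Then $Z=\prod_{k<M}\zeta_{k,o_{k+1}}$. Assume for now that the refresh move can be performed.

**Inserting the drivers.** Suppose we know estimates $\hat\zeta_{k,v}$ that are correct within a factor $4$. Take $m_v=1/\hat\zeta_{k,v}$, and multiply $m_{o_{k+1}}$ by $16N/\delta$, where $0<\delta<1$. After normalization, $C\le300N/\delta$. Under $\mu$ the phantom starts at $o_{k+1}$ with probability at least $1-\delta$.

Start from a sample of $\pi_k$ with an empty phantom route and make $O(N^5\delta^{-3})$ steps. If the phantom then starts at $o_{k+1}$, declare it to be driver $k+1$. Otherwise report failure. By (12), the result is within $2\delta$ of $\pi_{k+1}$ in total variation.

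This procedure is a Markov kernel applied to a single input sample, so it does not amplify an error in that sample. Starting with no drivers, we obtain every $\pi_k$ with error at most $2M\delta$.

**Improving the estimates.** Run the same chain without the extra factor on $m_{o_{k+1}}$. Then $C\le16N$, so each starting vertex has probability at least $1/(16N)$. Also
$$\zeta_{k,v}=\frac{m_d\,\mu\{\text{start}=v\}}{m_v\,\mu\{\text{start}=d\}} .$$
Use independent runs, each beginning with no drivers. By (12) and Hoeffding's inequality, they estimate all $\zeta_{k,v}$ with relative error $\delta$ and failure probability $\delta$, in a number of steps polynomial in $N/\delta$.

**Obtaining the first estimates.** Divide all costs by $\gamma$, and let $D_0\ge1/\varepsilon$ be a common denominator of the results. Number the main links, and add $D_0^{-1}(N+1)^{-i}$ to every cost of the $i$-th one. This changes the potential of a profile by less than $1/D_0$ and preserves (2).

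Every cycle now has positive cost. For given sources, the flows on the main links determine the flows on the auxiliary tree. Hence distinct feasible integer flows have potentials that differ by at least $1/D_1$, where $D_1=D_0(N+1)^n$.

Multiply all costs by a parameter $\beta\ge1$. Condition (2) still holds, since costs are nonnegative. For each list of sources $(o_1,\dots,o_k,v)$, write its partition function as $e^{-\beta E}R(\beta)$, where $E$ is the least potential.

The minimizing flow is unique and acyclic. It is found in polynomial time as a minimum-cost flow, with one unit arc for each table entry. If it sends $f_{u,1}$ and $f_{u,0}$ drivers along the two links out of $u$, the number of profiles realizing it is
$$R_\infty=\prod_{u\ne d}\binom{f_{u,0}+f_{u,1}}{f_{u,1}} .$$
For $\beta_0=ND_1$ we have $R_\infty\le R(\beta_0)\le R_\infty+2^Ne^{-N}\le2R_\infty$. So at $\beta_0$ all $\zeta_{k,v}$ are known within a factor $2$.

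If $\beta(1-1/N)\le\beta'\le\beta$, then Hölder's inequality and $R(\beta)\ge1$ give
$$
R(\beta)\le R(\beta')\le R(\beta)^{1-1/N}(2^N)^{1/N}\le2R(\beta).
$$
Thus estimates within a factor $2$ at $\beta$, corrected by the known factors $e^{(\beta-\beta')E}$, are within a factor $4$ at $\beta'$. Improve them to a factor $2$ as above, and repeat. After $O(N\ln\beta_0)$ stages we reach $\beta=1$. This number is polynomial in the input length, $M$ and $\ln(1/\varepsilon)$.

**Performing the refresh move.** The chain for $k=0$ has no refresh move. So for one driver the procedure just described is a complete algorithm. Apply it in the residual network left by $p_1,\dots,p_k$. For every $v$ it estimates the total residual weight of the routes from $v$, and samples such a route.

Choose $v$ with probability proportional to $m_v$ times this estimate, and then sample the route. This performs a refresh with total variation error $\delta$ in polynomial time. In an acyclic network one can use dynamic programming instead.

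The algorithm makes polynomially many refresh calls and estimations. An inverse-polynomial error for each of them therefore gives total error $O(\varepsilon)$. Weights and multipliers are stored through their logarithms, and all transition probabilities can be computed to the required additive accuracy with polynomially many bits. Thus we obtain a sample of $\pi$ and an estimate of $Z$ in polynomial time.

## 6. Routes without self-intersections

Now restrict (1) to profiles in which every route is simple. Different drivers may still share vertices and links. Fix $\gamma>0$ and $0<\rho_0<1$. All links below have the same constant integer cost, chosen so that their weight $w$ is at most $\rho_0/2$. Fix an integer $K\ge2$ with $\Xi:=(K+1)w^3\ge2$.

We reduce from three-dimensional matching [18]. We are given disjoint sets $U_1,U_2,U_3$ of size $q$ and $m\ge q$ triples in $U_1\times U_2\times U_3$. The question is whether some of the triples cover every element exactly once.

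The network is built from *hubs*, each with a number $b(h)\in\{-1,0,1\}$.

* Each element of $U_1\cup U_2$ gives one hub with $b=1$. Each element of $U_3$ gives two hubs with $b=-1$.
* Each triple gives a chain of hubs $h_0,\dots,h_\ell$, with $b(h_0)=-1$, $b(h_\ell)=1$, and $b=0$ in between. Links lead to $h_0$ from the hubs of its first two elements, and from $h_\ell$ to both hubs of its third element.
* Consecutive hubs $h,h'$ of a chain are joined by a *bridge*. It has two new vertices $g,g'$ and the links $h\to g$, $h'\to g$, $g\to g'$, $g'\to h$, $g'\to h'$.

All these links have capacity one. Each hub also has a link from the origin $o$ of capacity $K+b(h)$, and a link to $d$ of capacity $K$. There are $K$ drivers per hub, all starting at $o$.

Since $\sum b(h)=0$, every feasible profile saturates the links at $o$ and at $d$. Hence the net outflow of a hub $h$ along the unit links is $b(h)$. Cycles occur only inside chains, where each vertex has at most two successors. So $\rho(W)\le2w\le\rho_0$.

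A simple route that enters a bridge must leave it at the other hub. By conservation, all bridges of a chain carry the same net flow $\sigma\in\{-1,0,1\}$ towards $h_\ell$, and for $\sigma=0$ they are unused. Exactly $\sigma+1$ of the element links into $h_0$ are used, and the same number out of $h_\ell$. Each element hub uses exactly one unit link.

Call a chain *active* if $\sigma\neq0$. The flows in which all $m$ chains are active correspond exactly to the solutions of the matching problem. The chosen triples are those with $\sigma=1$.

The support of each of these flows is acyclic, so every way of assigning drivers to it yields simple routes. If $r_h$ used unit links leave hub $h$, the number of assignments is
$$
\frac{M!}{\prod_h(K+b(h))!}\ \prod_h\frac{(K+r_h)!}{K!}.
$$
An interior hub of an active chain contributes $K+1$, and a used bridge has weight $w^3$. There are at most $6m$ hubs that are not interior, and each has $r_h\le2$. Every flow uses $4q$ element links. Hence a flow with $a$ active chains has total weight
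$$
C_0\,\Xi^{(\ell-1)a}\,\chi,\qquad w^{3m}\le\chi\le(K+2)^{12m},
$$
where $C_0=w^{2M+4q}M!/\prod_h(K+b(h))!$ does not depend on the flow.

There are at most $48^m$ flows. Put $Z_0=C_0\,\Xi^{(\ell-1)m}w^{3m}$, and take $\ell$ to be a sufficiently large constant multiple of $m$. Then the flows with $a<m$ have total weight at most $Z_0/100$, while each solution contributes at least $Z_0$.

Hard capacities are not essential here. There are at most $2^{nM}$ profiles of simple routes. Charging a polynomially large finite cost for each traversal beyond capacity keeps the total weight of violating profiles below $Z_0/100$.

So an estimate of $Z$ with relative error $1/4$ decides the matching problem. A sampler with error $1/4$ produces a solution, if there is one, with probability above $1/2$.

The mechanism is that a crowd at a hub rewards any use of a bridge, since many drivers can be the one who takes it. When walks are allowed, an idle bridge collects this reward through a loop. When they are forbidden, the reward favours the net flows $\pm1$ over $0$, and convexity is lost.

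The constant in (2) cannot be raised either, even for one driver. Take an instance of the directed Hamiltonian $o$–$d$ path problem on $m\ge3$ vertices, with no arcs leaving $d$. Split each vertex by a link, replace each arc by $m^2$ consecutive pairs of parallel links, and subdivide every link into $r$ parts. Give all links zero cost and capacity one.

Then $\rho(W)\le(2m)^{1/r}$, which is at most $1+\delta$ for a suitable $r=O(\delta^{-1}\ln m)$, where $0<\delta\le1$. Feasible routes project to simple paths, and a path with $j$ arcs has $2^{m^2j}$ preimages. There are at most $m!\le2^{m^2}/50$ simple paths. Each Hamiltonian path therefore outweighs all non-Hamiltonian paths together by a factor of at least $50$.

## 7. Comparison of the results

Sections 2–5 prove part (a) below, and Section 6 proves parts (b) and (c). For the latter we use that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

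**Theorem.** *Consider the law (1) for $M$ drivers with a common destination, explicit nonnegative nondecreasing rational cost tables, rational $\gamma>0$, and $Z>0$.*

*(a) Let routes be arbitrary walks, and let $\rho(W)\le1$. There is a randomized algorithm that samples $\pi$ within total variation distance $\varepsilon$, and estimates $Z$ with relative error $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in $M$, $1/\varepsilon$ and the binary length of the input.*

*(b) Let routes be simple, and fix any $\gamma>0$ and $\rho_0>0$. Unless $\mathrm{NP}=\mathrm{RP}$, neither task can be performed in randomized polynomial time for $\varepsilon=1/4$. This holds even with one origin, finite costs and $\rho(W)\le\rho_0$.*

*(c) Let routes be arbitrary walks, and fix any $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, neither task can be performed in randomized polynomial time for $\varepsilon=1/4$ on instances with $M=1$ and $\rho(W)\le1+\delta$.*

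Table 1. Sampling the stationary law for a common destination

| Routes | Acyclic network, any $\gamma$ | $\rho(W)\le1$ | $\rho(W)\le1+\delta$ |
|---|---|---|---|
| All walks | polynomial | polynomial | NP-hard |
| Simple only | polynomial | NP-hard | NP-hard |

By averaging samples, part (a) gives the mean link flows, their covariances and the saturation probabilities to any inverse-polynomial additive accuracy. If every vertex is split by a link of capacity one, it also samples weighted systems of vertex-disjoint simple paths between two sets of terminals, with the pairing left free. This is consistent with part (b), where drivers share vertices.

Some restriction on the demand is unavoidable. For a general origin–destination matrix, deciding whether a feasible profile exists is NP-complete [19].

Part (a) is a statement about complexity. The polynomial has high degree, it depends on $M$ and the capacities rather than on their logarithms, and we have made no numerical experiments. For large populations, when only the limiting flows are wanted, the convex methods of [1] remain the appropriate tool.
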